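# Exponential Slowdown of Online Gradient Learning for Warped Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood gradient of a warped Gaussian process (GP) was recently shown to obey an exact recursion, which was then used to learn the warping online. That recursion, however, is exact only while the warping parameters are held fixed. We show that learning with it can take exponentially many observations, even with a correct model and no sparsification error. Under an explicit stability condition, the $n$th iterate follows a deterministic curve at time $\sigma\log n$, where $\sigma$ is the noise level. This gives the exact exponent of the slowdown for log-scale and Box–Cox warpings, and exponentially slow instances of the standard tanh warping with any number of terms. On data with a linear trend, the method can be inconsistent with probability one. Exact gradients have neither defect.

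## 1. Introduction

A warped Gaussian process (GP) explains non-Gaussian data as a latent GP seen through a monotone transformation, whose parameters are fitted by maximum likelihood [1]. Ruiz-Moreno, Slavakis, and Beferull-Lozano [2] recently gave a fully online version of this model. They proved that one additional state variable suffices to compute the gradient of the instantaneous negative log-likelihood (NLL) at a fixed parameter. Their algorithm passes this gradient to an optimizer after every observation.

Once the optimizer moves, the state mixes quantities computed at different parameters. The same shortcut underlies recursive system identification [3] and real-time recurrent learning [4], where it is well understood. Convergence has been proved for filters that forget exponentially fast [5] and, locally, for stable recurrent systems [6]. The resulting sensitivity error has recently been bounded for contracting recurrences [7].

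However, the posterior of a static GP does not forget, so these guarantees do not apply. The gradient of the online algorithm is described in [2] as approximate, and we know of no analysis of its effect on learning.

In this paper, we prove that the exactness theorem of [2] cannot be extended to a guarantee that the algorithm learns like gradient descent. The loss can be exponential in the signal-to-noise amplitude ratio, with an exponent that we compute (Sec. 3). It persists under Adam and can become outright inconsistency (Sec. 4). It also occurs for the warping family and parametrization used in [2] (Sec. 5).

Our analysis uses the two-time-scale method of stochastic approximation [8]. That running averages evolve in logarithmic time is familiar from self-interacting diffusions [9]. The inconsistency proof uses Le Cam's principle that superefficiency is confined to null sets [10].

## 2. Background

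### 2.1. The recursive gradient

A warped GP assumes that $g(y_n;\theta)=f(x_n)+\sigma\xi_n$, where $f\sim\mathcal{GP}(0,\kappa)$ and the $\xi_n$ are independent standard Gaussians. The parameter lies in a closed convex set $\Theta\subseteq\mathbb R^r$. We write $g'=\partial_y g$ and $\nabla=\nabla_\theta$, and take $g$ to be smooth with $g'>0$.

Let $\omega_{n,i}$ be the weight of the $i$th target in the GP prediction of the $n$th, and let $s_n$ be the predictive variance, noise included. Neither depends on $\theta$. For a sequence $z$, define the innovation $\Delta_n[z]=z_n-\sum_{i<n}\omega_{n,i}z_i$. When its sparsification is lossless, Algorithm 1 of [2] computes

$$
d_n=\frac{\Delta_n[z]\,\Delta_n[\dot z]}{s_n}-\nabla\log g'(y_n;\theta_{n-1}),\qquad
z_i=g(y_i;\theta_{i-1}),\quad \dot z_i=\nabla g(y_i;\theta_{i-1}).\tag{1}
$$

We call $d_n$ the *recursive gradient*. Replacing every $\theta_{i-1}$ in (1) by $\theta_{n-1}$ gives the *exact gradient* $\nabla\ell_n(\theta_{n-1})$ of the instantaneous NLL [2, Theorem 3.1]. Unless stated otherwise, the optimizer is projected gradient descent with positive, nonincreasing steps:

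$$
\theta_n=\Pi_\Theta(\theta_{n-1}-\eta_n d_n).\tag{2}
$$

### 2.2. Cyclic observations

Except in Sec. 4.2, the inputs sweep repeatedly through $D$ locations whose Gram matrix $K$ is positive definite. We set the threshold of the approximate linear dependency test [11] below $\lambda_{\min}(K)$. Every location then enters the dictionary, and sparsification is lossless.

The data follow the model with a parameter $\theta_*$, and both $\theta_0$ and $\theta_*$ are interior to $\Theta$. We condition on the latent values $f_1,\dots,f_D$ and let $\sigma\to0$, keeping the sequence $(\xi_n)$ fixed.

Define the noise-free observations $\bar y_j$ by $g(\bar y_j;\theta_*)=f_j$. Only the behavior of $g$ near these points will matter. Put

$$
\mu_j(\theta)=g(\bar y_j;\theta),\qquad R_j(\theta)=\frac{g'(\bar y_j;\theta)}{g'(\bar y_j;\theta_*)},
$$

$$
F(\theta)=\frac1{2D}\sum_{j=1}^D\big(R_j^2-1-2\log R_j\big),\qquad
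Q_\theta(w)=\frac1D\sum_{j=1}^D(\nabla\mu_j^\top w)\,\nabla^2\mu_j\,w .\tag{3}
$$

The function $F$ is the small-noise excess NLL per observation, and it is minimized at $\theta_*$.

## 3. Learning in logarithmic time

The state variables average over all past parameters. Suppose that $\theta_n$ leads the running mean of its past values by $\sigma w$. Both innovations in (1) then carry a bias of order $\sigma$. Since $s_n\approx\sigma^2$, their product adds $Q_\theta(w)$ to the gradient. If this term cancels $\nabla F$, the lead stops growing, and the running mean advances by only $\sigma w/n$ per step.

To make this precise, call a smooth field $W$ on an open set $U\subseteq\operatorname{int}\Theta$ a *stable velocity* if two conditions hold. First,

$$
\nabla F(\theta)+Q_\theta(W(\theta))=0 .
$$

Second, for some smooth $P(\theta)\succ0$ and some $c>0$, the function $V(\theta,w)=(w-W)^\top P\,(w-W)$ satisfies

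$$
V(\theta,0)<1,\qquad \nabla_wV^\top\big(\nabla F(\theta)+Q_\theta(w)\big)\ge cV\quad\text{whenever }V\le1 .\tag{4}
$$

**Theorem 3.1 (Logarithmic time).** *Let $W$ be a stable velocity, and let $\vartheta:[0,\Lambda]\to U$ solve $\dot\vartheta=W(\vartheta)$ with $\vartheta(0)=\theta_0$. Put $N=\lfloor e^{\Lambda/\sigma}\rfloor$, and suppose that $\max_{n\le N}\eta_n\log(n+1)=o(\sigma)$. The following hold almost surely as $\sigma\to0$.*

*(a) For a constant $C$ independent of the steps, and all small $\sigma$,*
$$\|\theta_n-\theta_0\|\le C\sigma\log(n+1)\quad\text{for all }n\le e^{1/(C\sigma)}.$$

*(b) If also $\eta_n\ge\sigma^pn^{-q}$ for some $p>0$ and $0\le q<1$, then*
$$\max_{1\le n\le N}\|\theta_n-\vartheta(\sigma\log n)\|\to0 .$$

*(c) Keep the steps of (b), but use the exact gradient in (2). Let $\varphi:[0,\tau]\to\operatorname{int}\Theta$ solve $\dot\varphi=-\nabla F(\varphi)$ with $\varphi(0)=\theta_0$, and put $\tau_n=\sum_{i\le n}\eta_i$. Then*
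$$\max_{n:\,\tau_n\le\tau}\|\theta_n-\varphi(\tau_n)\|\to0 .$$

*Proof.* Deferred to Sec. S1. ∎

For example, $\eta_n=\sigma^3$ and $\eta_n=\sigma^2/\sqrt n$ meet all the conditions. With the same steps, exact gradients travel a fixed distance in polynomially many observations, whereas recursive gradients need $e^{\Theta(1/\sigma)}$. For a single parameter, the exponent is explicit.

**Corollary 3.2 (Exact exponent).** *Let $r=1$ and $\hat\theta>\theta_0$. Suppose that $F'<0$ and $Q_\theta(1)>0$ on $[\theta_0,\hat\theta]\subset\operatorname{int}\Theta$. For steps as in Theorem 3.1(b), the first time $\hat n$ at which $\theta_n\ge\hat\theta$ satisfies, almost surely,*

$$
\sigma\log\hat n\ \longrightarrow\ \int_{\theta_0}^{\hat\theta}\sqrt{\frac{Q_\theta(1)}{|F'(\theta)|}}\;d\theta .\tag{5}
$$

*Here $\Lambda$ is taken slightly larger than the integral.*

*Proof.* On a slightly larger interval, take $W=(|F'|/Q_\theta(1))^{1/2}$ and $P=4/(9W^2)$. Then $V(\theta,0)=4/9$, and $V\le1$ implies $w\ge-W/2$. The drift in (4) equals $2Q_\theta(1)(w+W)V\ge Q_\theta(1)WV$, so Theorem 3.1(b) applies. The integral is the time at which the strictly increasing curve $\vartheta$ crosses $\hat\theta$. ∎

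**Box–Cox warping.** Let $g=(y^\theta-1)/\theta$ [12], with all $\bar y_j>1$. Then $\mu_j=\int_0^{\log\bar y_j}e^{\theta s}ds$ has positive first and second derivatives, and $R_j=\bar y_j^{\,\theta-\theta_*}$. Hence (5) holds for all $\theta_0<\hat\theta<\theta_*$.

**Log-scale warping.** Let $g=e^\theta y$, and write $u=e^{\theta-\theta_*}$ and $\rho^2=D^{-1}\sum_jf_j^2>0$. Then $F'=u^2-1$ and $Q_\theta(1)=\rho^2u^2$. For $u_0<\hat u<1$, (5) becomes

$$
\hat n=\exp\Big(\frac\rho\sigma\big(\arcsin\hat u-\arcsin u_0+o(1)\big)\Big).
$$

At a signal-to-noise ratio of 40 dB, the leading term for raising the scale from 50% to 90% of its true value is about $10^{26}$ observations.

## 4. Other optimizers and inconsistency

In this section $g=e^\theta y$, so that $\dot z=z$ and

$$
d_n=\Delta_n[z]^2/s_n-1\ \ge\ -1.\tag{6}
$$

When $f$ is drawn from its prior, the normalized innovations $\zeta_n$ of the true latent targets are independent standard Gaussians. The exact gradient is then

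$$
\nabla\ell_n(\theta)=e^{2(\theta-\theta_*)}\zeta_n^2-1.\tag{7}
$$

Thus, the performance of an optimizer fed with exact gradients does not depend on the noise level, the kernel, or the inputs. Moreover, (7) is as cheap to compute as (6), since it only requires $\Delta_n[y]$.

### 4.1. Momentum, Adam, and larger steps

The slowdown is not caused by the small steps of Theorem 3.1.

**Theorem 4.1 (Speed limit).** *In the setting of Sec. 2.2, let every $f_j\neq0$. Fix $\eta,q\in[0,1]$ and $d_{\max}\ge0$. Consider any optimizer such that $\theta_n\le\theta_{n-1}+\eta n^{-q}$ always, and $\theta_n\le\theta_{n-1}$ whenever $d_n>d_{\max}$. Almost surely, there is a $C$, independent of $\sigma$, $\eta$, and $q$, such that*

$$
\theta_n\le\theta_0+(D+4)\,\eta\sum_{i\le n}i^{-1-q}+C\sigma\log^{3/2}(n+1)
$$

*whenever $C\sigma\sqrt{\log(n+1)}\le1$.*

*Proof.* Deferred to Sec. S2. ∎

By (6), gradient descent qualifies with $d_{\max}=0$. A momentum average with coefficient $\beta_1$ is at least $-1$, so it is positive whenever $d_n>\beta_1/(1-\beta_1)$. Adam [13], the optimizer used in [2], therefore also qualifies. Indeed, when $\beta_1^2<\beta_2$, Cauchy–Schwarz bounds its steps by a constant times the learning rate.

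For small $\eta$, gaining a fixed amount in $\theta$ thus takes $\exp(\Omega(\sigma^{-2/3}))$ observations if $q>0$. With a constant learning rate, it takes $\exp(\Omega(\min\{\eta^{-1},\sigma^{-2/3}\}))$.

### 4.2. A linear trend

When the signal grows, no number of observations is enough. Fix any $\sigma>0$, and take $\kappa(x,x')=xx'$ and $x_n=n$, with $f$ drawn from its prior. A dictionary with one atom is then lossless.

**Theorem 4.2 (Inconsistency).** *Let $\theta_n$ be any measurable function of $y_1,\dots,y_n$. For Lebesgue-almost every $\theta_*$, with probability one,*

$$
\theta_n\to\theta_*\quad\Longrightarrow\quad\limsup_{N\to\infty}\frac1{N^2}\sum_{n\le N}d_n>0 .
$$

*In particular, let $\Theta$ be a compact interval and run (2) with $\inf_nn^2\eta_n>0$. Then $\Pr(\theta_n\to\theta_*)=0$ for almost every $\theta_*\in\Theta$.*

*Proof.* Deferred to Sec. S3. ∎

Hence no consistent estimator, however it is designed, can even keep the average recursive gradient bounded. In contrast, (7) is an unbiased gradient of a strongly convex function on $\Theta$, with bounded variance. With exact gradients, (2) therefore converges almost surely to $\theta_*$ whenever $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$ [14].

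## 5. Revisiting the tanh warping

We now return to the family of [1], parametrized as in [2] and with all $r=3t$ parameters free:

$$
g(y;\theta)=y+\sum_{k=1}^ta_k\tanh\big(b_k(y+c_k)\big),\qquad a_k,b_k\ge0 .\tag{8}
$$

**Theorem 5.1 (Slow tanh instances).** *For every $t\ge1$ and $D=4t$, there is a nonempty open set of triples $(\theta_0,\theta_*,(f_j))$, with $\theta_0\ne\theta_*$, such that:*

1. *$F$ is strongly convex on a ball in $\operatorname{int}\Theta$ that is centered at $\theta_*$ and contains $\theta_0$;*
2. *a stable velocity exists near $\theta_0$.*

*Proof.* Deferred to Sec. S4. ∎

Take $\eta_n=\sigma^3$ on these instances. By Theorem 3.1, exact gradients enter any fixed neighborhood of $\theta_*$ within $O(\sigma^{-3})$ observations. Recursive gradients need $e^{\Theta(1/\sigma)}$ observations merely to leave a small ball around $\theta_0$. Since the set is open, such latent values have positive prior probability.

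## 6. Conclusion and future work

Reusing the recursion of [2] while the parameters move can turn an easy estimation problem into an exponentially slow or inconsistent one. The cause is the product of two outdated innovations. Its leading term $Q_\theta$ vanishes for warpings that are affine in $\theta$, so the parametrization matters.

These results do not conflict with the experiment in [2], whose signal-to-noise ratio is about 6.5 dB. Our tanh instances are specially constructed and use small gradient steps. It remains open how Adam behaves on (8), and whether the exponent $2/3$ in Sec. 4.1 can be raised to $1$ for Adam.

---

# Supplementary material

## S1. Proof of Theorem 3.1

All $o(1)$ terms refer to $\sigma\to0$ and are uniform in the time indices. Constants may depend on the realization of $(\xi_n)$, but not on $\sigma$. Let $j(n)$ be the location visited at time $n$, and put $\gamma_n=\eta_n/\sigma$ and $X_n=1+\xi_n^2$. For a time interval $(m,n]$, write $\Gamma=\sum_{m<i\le n}\gamma_i$.

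### S1.1. Noise bounds

Let $\zeta_i$ be any of the finitely many sequences

$$
\mathbf 1_{j(i)=j}\,\xi_i,\qquad \mathbf 1_{j(i)=j}\,(\xi_i^2-1),\qquad \mathbf 1_{j(i)=j}-1/D .\tag{s1}
$$

Almost surely, for every $\delta>0$ there is a finite $L_\delta$ such that

$$
\Big|\sum_{m<i\le n}\zeta_i\Big|\le\delta(n-m)+L_\delta\log(m+2)\quad\text{for all }0\le m<n.\tag{s2}
$$

This is clear for the third sequence. For the others, choose $\lambda>0$ with $\mathbb Ee^{\pm\lambda\zeta_i}\le e^{\lambda\delta}$. By the maximal inequality for nonnegative supermartingales, $\sup_n\big(|\sum_{m<i\le n}\zeta_i|-\delta(n-m)\big)$ exceeds $x$ with probability at most $2e^{-\lambda x}$. Take $x=2\lambda^{-1}\log(m+2)$ and apply Borel–Cantelli for each rational $\delta$.

We work on the event (s2). It gives $X_n\le C\log(n+1)$ and $\sum_{i\le n}X_i\le Cn$. It also shows that the average of the $\xi_i$ at each location tends to zero.

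Since $\gamma_i$ is nonincreasing, Abel summation bounds $|\sum_{m<i\le n}\gamma_i\zeta_i|$ by $\delta\Gamma+L_\delta\gamma_{m+1}\log(m+2)$. Hence, for $n\le N$,

$$
\sum_{m<i\le n}\gamma_i\zeta_i=o(1)(1+\Gamma),\qquad
\sum_{m<i\le n}\gamma_iX_i\le C(1+\Gamma),\qquad
\gamma_nX_n=o(1).\tag{s3}
$$

We call a sequence *negligible* if its sum over every interval under consideration is $o(1)(1+\Gamma)$.

### S1.2. Expansion of the recursive gradient

Let $\bar\theta_n$ be the mean of $\theta_0,\dots,\theta_n$, and put $w_n=(\theta_n-\bar\theta_n)/\sigma$ and $V_n=V(\theta_n,w_n)$. Since $\bar\theta_n-\bar\theta_{n-1}=\sigma w_n/n$,

$$
\theta_n=\theta_0+\sigma w_n+\sigma\sum_{i=1}^n\frac{w_i}{i}.\tag{s4}
$$

Fix a compact neighborhood $\mathcal K\subset U$ of $\vartheta([0,\Lambda])$. Let $\bar n$ be the first $n\le N$ with $\theta_n\notin\mathcal K$ or $V_n>1$, and let $\bar n=N$ if there is none. From now on $n\le\bar n$, so $w_0,\dots,w_{n-1}$ are bounded.

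Suppose that $n>D$. Let $M$ be the diagonal matrix of visit counts before time $n$, and let $\bar z$ be the vector of target averages at the $D$ locations. The posterior mean at these locations is

$$K(K+\sigma^2M^{-1})^{-1}\bar z=\bar z-\sigma^2M^{-1}(K+\sigma^2M^{-1})^{-1}\bar z ,$$

and the posterior covariance is at most $\sigma^2M^{-1}$. With $j=j(n)$, it follows that

$$
\Delta_n[z]=z_n-\bar z_j+O\big(\sigma^2\max_{i<n}|z_i|\big),\qquad
\sigma^2\le s_n\le\sigma^2(1+1/M_{jj}).\tag{s5}
$$

The same holds for $\dot z$.

Write $\theta=\theta_{n-1}$ and $w=w_{n-1}$, and evaluate $\mu_j$ and $R_j$ at $\theta$. Since $|\sigma\xi_i|\le C\sqrt\sigma$, Taylor's theorem gives, for the visits $i\le n$ to location $j$,

$$
z_i=\mu_j+\sigma R_j\xi_i+\nabla\mu_j^\top(\theta_{i-1}-\theta)+O\big(\sigma^2\xi_i^2+\|\theta_{i-1}-\theta\|^2\big).
$$

The same expansion holds for $\dot z_i$, with $\nabla\mu_j$ and $\nabla R_j$ in place of $\mu_j$ and $R_j$. By (s4), $\|\theta_{i-1}-\theta\|\le C\sigma(1+\log(n/i))$. The mean square of this bound over the earlier visits is $O(\sigma^2)$. Therefore

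$$
\begin{aligned}
\Delta_n[z]/\sigma&=R_j(\xi_n-\bar\xi)+\nabla\mu_j^\top\tilde w+O(\sigma X_n),\\
\Delta_n[\dot z]/\sigma&=\nabla R_j(\xi_n-\bar\xi)+\nabla^2\mu_j\,\tilde w+O(\sigma X_n),
\end{aligned}\tag{s6}
$$

where $\bar\xi$ and $\tilde w=O(1)$ are the averages of $\xi_i$ and $(\theta-\theta_{i-1})/\sigma$ over the earlier visits.

Since $\sigma X_n\le C\sqrt{\sigma X_n}$, we obtain $\|d_n\|\le CX_n$. This also holds for $n\le D$, where $s_n\ge\lambda_{\min}(K)$ and the prediction weights are bounded. By (s3), every parameter step has length $o(\sigma)$, and so the projection is inactive.

The earlier visits to $j$ are the first elements of consecutive blocks of length $D$, which cover all but at most $D$ of the times $1,\dots,n$. The average of $\theta_{i-1}$ over these visits thus differs from $\bar\theta_{n-1}$ by at most $2D$ maximal step lengths. Hence $\tilde w=w+o(1)$. Also, $\nabla\log g'(y_n;\theta)=\nabla\log R_j+O(\sqrt\sigma)$. Substituting (s5) and (s6) in (1) yields

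$$
d_n=(R_j\xi_n+\nabla\mu_j^\top w)(\nabla R_j\,\xi_n+\nabla^2\mu_j\,w)-\nabla\log R_j+r_n .\tag{s7}
$$

Here $\|r_n\|\le X_n(o(1)+\chi_n)$, where $\chi_n$ is bounded, does not depend on $\sigma$, and tends to zero as $n\to\infty$.

### S1.3. Averaging

We claim that, for every smooth vector function $\psi$, the sequence

$$
\gamma_n\,\psi(\theta_{n-1},w_{n-1})^\top\big(d_n-\nabla F(\theta_{n-1})-Q_{\theta_{n-1}}(w_{n-1})\big)\tag{s8}
$$

is negligible.

For every fixed $k$, (s3) bounds the contribution of $r_n$ by $k\,o(1)+C(1+\Gamma)(o(1)+\sup_{n>k}\chi_n)$. This contribution is therefore negligible. By (3) and (s7), the remainder is a finite sum of terms $\gamma_n\zeta_n\phi(\theta_{n-1},w_{n-1})$, with $\zeta$ from (s1) and $\phi$ smooth.

The definition of $w_n$ gives

$$
w_n=\frac n{n+1}\,w_n',\qquad w_n'=w_{n-1}-\gamma_nd_n .\tag{s9}
$$

Since $\|w_n-w_n'\|=\|w_n'\|-\|w_n\|$, we have

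$$\|w_n-w_{n-1}\|\le2\gamma_n\|d_n\|+\|w_{n-1}\|-\|w_n\|.$$

Thus $(\theta_n,w_n)$ has bounded total variation on intervals with $\Gamma\le2$. On such an interval, summation by parts and (s3) show that $\sum\gamma_n\zeta_n\phi=o(1)$. A general interval splits into at most $1+\Gamma$ such pieces, which proves the claim.

### S1.4. Proof of (a)

Put $V_n'=V(\theta_n,w_n')$ and expand it about $(\theta_{n-1},w_{n-1})$. The error after the term linear in $w$ is $O(\gamma_n^2X_n^2+\sigma\gamma_nX_n)$, which is negligible. Now use (4), the claim (s8) with $\psi=\nabla_wV$, and the convexity of $V$ in $w$. This gives

$$
V_n'\le(1-c\gamma_n)V_{n-1}+\epsilon_n,\qquad V_n\le\frac{nV_n'+v_0}{n+1}.\tag{s10}
$$

Here $\epsilon_n$ is negligible, and $v_0<1$ bounds $V(\theta,0)$ on a neighborhood of $\mathcal K$.

Let $v_1=(1+v_0)/2$, and suppose that $V_n>v_1$. Since $V_0\le v_0$, there is a last $m<n$ with $V_m\le v_1$. For $m<i\le n$ we have $V_i>v_0$, so (s10) forces $V_i\le V_i'$. Summing,

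$$
V_n\le v_1-cv_1(\Gamma-\gamma_{m+1})+o(1)(1+\Gamma)\le v_1+o(1)<1 .
$$

The process can therefore stop before $N$ only by leaving $\mathcal K$. By (s4), $\|\theta_n-\theta_0\|\le C_0\sigma\log(n+1)$ for $n\le\bar n$, where $C_0$ depends only on $V$ and $\mathcal K$. This rules out stopping by time $e^{1/(C\sigma)}$ for a large enough $C$, and proves (a).

### S1.5. Proof of (b) and (c)

Let $n_0=\lceil\sigma^{-p/(1-q)}\rceil$. For $n\ge n_0$ we have $1/n\le\sigma\gamma_n$. Thus (s10) gives $V_n\le(1-c\gamma_n)V_{n-1}+\epsilon_n'$, with $\epsilon_n'$ negligible.

Fix $\delta>0$, and suppose that $V_n>\delta$ for some $n\ge2n_0$. Let $m$ be the last index in $[n_0,n]$ with $V_m\le\delta$, and let $m=n_0$ if there is none. Summing,

$$V_n\le V_m-c\delta\,\Gamma+o(1)(1+\Gamma).$$

If there is no such index, then $\Gamma\ge n_0\gamma_{2n_0}\ge1/(2\sigma)$. The right-hand side is then negative, which is impossible. Hence $V_n\le\delta+o(1)$. As $\delta$ is arbitrary, $w_n=W(\theta_n)+o(1)$ for $2n_0\le n\le\bar n$.

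Since $\sigma\log n_0\to0$ and $\sigma\sum_{i\le N}1/i\le\Lambda+\sigma$, (s4) becomes

$$
\theta_n=\theta_0+\sigma\sum_{i=1}^n\frac{W(\theta_i)}{i}+o(1).
$$

The sequence $\vartheta(\sigma\log n)$ satisfies the same relation. By the discrete Grönwall inequality, the two differ by $o(1)$ up to time $\bar n$. In particular $\theta_{\bar n}\in\mathcal K$, so $\bar n=N$. This proves (b).

For (c), stop the iteration when it leaves a compact neighborhood of $\varphi([0,\tau])$ in $\operatorname{int}\Theta$. All targets are now evaluated at $\theta_{n-1}$, so (s6) and (s7) hold with $\tilde w=w=0$. Also, (s3) holds with $\eta_i$ in place of $\gamma_i$, and $\tau_n$ exceeds $\tau$ after polynomially many steps, hence before $N$. While $\tau_n\le\tau$, the iterates have bounded total variation. The argument of Sec. S1.3 then gives

$$\theta_n=\theta_0-\sum_{i\le n}\eta_i\nabla F(\theta_{i-1})+o(1),$$

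and Grönwall's inequality concludes the proof as before. ∎

## S2. Proof of Theorem 4.1

Fix $n$ and put $\delta=\sigma\sqrt{\log(n+1)}$, which is small by hypothesis. By (s2), $|\sigma\xi_i|\le C\delta$ for $i\le n+D$. With $u_i=e^{\theta_i-\theta_*}$, the targets are $z_i=u_{i-1}(f_{j(i)}+\sigma\xi_i)$. Define

$$U_k=\max_{0\le i\le kD}u_i,\qquad \bar U_k=\frac{U_1+\dots+U_k}{k}\ge u_0 .$$

Suppose that $U_{k+1}>U_k$, where $1\le k<\lceil n/D\rceil$, and let $i$ be the first time with $u_i=U_{k+1}$. The parameter rises at step $i$, so $d_i\le d_{\max}$. By (6) and (s5), $|\Delta_i[z]|\le C\sigma$. The location $j=j(i)$ was visited once in each of the first $k$ sweeps, so (s5) gives

$$
u_{i-1}(|f_j|-C\delta)\le(|f_j|+C\delta)\,\bar U_k+C\sigma+C\sigma^2U_{k+1}.
$$

Moreover, $U_{k+1}\le e^{\eta k^{-q}}u_{i-1}\le(1+2\eta k^{-q})u_{i-1}$. Rearranging, and including the case $U_{k+1}=U_k$, we obtain

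$$
U_{k+1}\le\max\{U_k,\ (1+\delta_k)\bar U_k\},\qquad\delta_k=2\eta k^{-q}+C'\delta .\tag{s11}
$$

Set $Y_1=U_1$ and $Y_{k+1}=(1+\delta_k/(k+1))Y_k$. Since $\delta_{k+1}\ge k\delta_k/(k+1)$, the sequence $(1+\delta_k)Y_k$ is nondecreasing.

We claim that $\bar U_k\le Y_k$ and $U_k\le(1+\delta_k)Y_k$. Both hold for $k=1$. If they hold for $k$, then (s11) gives $U_{k+1}\le(1+\delta_k)Y_k$, which implies both for $k+1$.

Finally, $U_1\le u_0e^{D\eta}$. Taking $k=\lceil n/D\rceil$,

$$
\theta_n-\theta_0\le D\eta+\delta_k+\sum_{l<k}\frac{\delta_l}{l+1},
$$

which is at most the stated bound. ∎

## S3. Proof of Theorem 4.2

Write $f(x)=\phi x$ with $\phi\sim\mathcal N(0,1)$, so that $y_n=e^{-\theta_*}(\phi n+\sigma\xi_n)$. Let $\mathcal E$ be the event that $\theta_n\to\theta_*$ and $\sum_{n\le N}(d_n+1)=o(N^2)$. Since $d_n\ge-1$, the first assertion says that $\mathcal E$ has probability zero for almost every $\theta_*$. We show that on $\mathcal E$, the state of the algorithm yields an impossibly accurate estimate of $\theta_*$.

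### S3.1. An estimator built from the state

The posterior slope held by the algorithm is $\hat\phi_n=M_n^{-1}\sum_{i\le n}iz_i$, where $M_n=\sigma^2+\sum_{i\le n}i^2$. It satisfies

$$\hat\phi_n-\hat\phi_{n-1}=\frac{n\,\Delta_n[z]}{M_n},\qquad s_n=\frac{\sigma^2M_n}{M_{n-1}}\le C .$$

By (6) and Cauchy–Schwarz, on $\mathcal E$,

$$
\sum_{N<n\le2N}|\hat\phi_n-\hat\phi_{n-1}|\le CN^{-3/2}\Big(\sum_{n\le2N}(d_n+1)\Big)^{1/2}=o(N^{-1/2}).
$$

Almost surely, $\phi\ne0$ and $\xi_n=O(\sqrt{\log n})$. On $\mathcal E$ we then have $z_n/n\to\phi$, and so $\hat\phi_n\to\phi$. Summing the last display over dyadic blocks gives $\hat\phi_N=\phi+o(N^{-1/2})$. Consequently,

$$
T_N:=\log|N\hat\phi_N/y_N|=\theta_*+o(N^{-1/2})\quad\text{almost surely on }\mathcal E.\tag{s12}
$$

The statistic $T_N$ is a function of $y_1,\dots,y_N$ alone.

### S3.2. No estimator is this accurate

The vector $\mathbf y=(y_1,\dots,y_N)$ is centered Gaussian with covariance $e^{-2\theta_*}\Sigma$, where $\Sigma$ is known. The direction of $\Sigma^{-1/2}\mathbf y$ is uniform, and it is independent of

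$$\log\big(\|\Sigma^{-1/2}\mathbf y\|/\sqrt N\big)=Z_N-\theta_*,\qquad Z_N\sim\tfrac12\log(\chi^2_N/N).$$

We have $Z_N\to0$ in probability. The maximum of its density is $2(N/2e)^{N/2}/\Gamma(N/2)$, where $\Gamma$ is the gamma function. By Stirling's bound, this is at most $\sqrt N$.

Given the direction, $T_N$ is a function of $s=Z_N-\theta_*$. If $\theta_*$ lies in a bounded interval $I$ and $|Z_N|\le1$, then $s$ lies in an interval of length $|I|+2$. Integrating first over $\theta_*$ and then over $s$,

$$
\int_I\Pr\nolimits_{\theta_*}\!\Big(|T_N-\theta_*|\le\frac{\varepsilon}{\sqrt N}\Big)\,d\theta_*\le2\varepsilon(|I|+2)+|I|\Pr(|Z_N|>1).
$$

By (s12) and Fatou's lemma, $\int_I\Pr_{\theta_*}(\mathcal E)\,d\theta_*\le2\varepsilon(|I|+2)$ for every $\varepsilon>0$. This proves the first assertion.

Finally, suppose that (2) converges to an interior $\theta_*$. The projection is eventually inactive, so $\sum\eta_nd_n$ converges. Abel summation gives $\sum_{n\le N}d_n=O(1)+o(1/\eta_N)=o(N^2)$. Convergence to $\theta_*$ therefore implies $\mathcal E$, which proves the second assertion. ∎

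## S4. Proof of Theorem 5.1

### S4.1. A stability criterion

Let $Q:\mathbb R^r\to\mathbb R^r$ be homogeneous and quadratic, with Jacobian $\partial Q$. Call the pair $(Q,h)$ *stable* if $Q(W)=h$ for some $W$, and (4) holds for some $P$ and $c$ with $-h$ in place of $\nabla F$.

**Lemma S4.1.**

*(i) If $(Q,h)$ is stable, so is $(Q,\delta h)$ for every $\delta>0$. So are all pairs near $(Q,h)$, with $W$ varying smoothly and with common $P$ and $c$.*

*(ii) Suppose that $Q(v)=\lambda v$ with $v\ne0$ and $\lambda>0$, and that every eigenvalue of $\partial Q(v)$ has positive real part. Then $(Q,v)$ is stable.*

*Proof.* (i) For the scaling, replace $(W,P,c)$ by $(\sqrt\delta\,W,P/\delta,\sqrt\delta\,c)$.

Linearizing (4) at $W$ shows that $\partial Q(W)$ is invertible, so $W$ continues smoothly to nearby pairs. The field $Q(W+x)-h=\partial Q(W)x+Q(x)$ then changes by an arbitrarily small multiple of $\|x\|$ on the ellipsoid $x^\top Px\le1$. Hence (4) persists with $c/2$.

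(ii) Rescale $v$ so that $Q(v)=v$, and let $J=\partial Q(v)$. Then $Jv=2v$. Write $w=(1+x)v+z$, with $z$ in a fixed complement $Z$ of $v$. We have

$$Q(w)-v=x(2+x)\,v+(1+x)Jz+Q(z).$$

Let $J_0$ be the $Z$-to-$Z$ block of $J$. Since $J$ is block triangular, the eigenvalues of $J_0$ have positive real part. Lyapunov's theorem gives an inner product on $Z$ with $\langle z,J_0z\rangle\ge c_0\|z\|^2$ for some $c_0>0$.

Let $H=x^2+k\|z\|^2$ with $k\ge1$, and consider the region $H\le(1+\delta)^2$ with $0<\delta\le1/2$. There, $\|z\|\le2/\sqrt k$ and

$$
\tfrac12\nabla_w H^\top(Q(w)-v)\ge x^2(2+x)+k(1+x)\langle z,J_0z\rangle-C|x|\|z\|-Ck\|z\|^3,
$$

with $C$ independent of $k$ and $\delta$. There are two cases.

- If $x\ge-1/2$, the right-hand side is at least $\tfrac32x^2+(c_0k/2-2C\sqrt k)\|z\|^2-C|x|\|z\|$. For large $k$, this dominates a positive multiple of $H$.
- If $x<-1/2$, then $1+x\ge-\delta$, and the right-hand side is at least $1/8-C'\delta-C'/\sqrt k$. This exceeds $1/16$ for small $\delta$ and large $k$.

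Thus $V=H/(1+\delta)^2$ satisfies the drift inequality in (4), and its value at $w=0$ is $(1+\delta)^{-2}<1$. ∎

### S4.2. The instance

Let $\theta_0$ have $a_k=a$, $b_k=1$, and $c_k=-kL$. Take the $4t$ noise-free observations

$$\bar y=kL+u,\qquad k=1,\dots,t,\quad u\in\{\pm2,\pm3\}.$$

We choose first $a$, then $L$, and finally $\theta_*$, setting $f_j=g(\bar y_j;\theta_*)$. With the $\bar y_j$ fixed, $Q_{\theta_0}$ does not depend on $\theta_*$. We begin with its limit $Q^\infty$ as $L\to\infty$.

Write $T=\tanh u$ and $S=1-T^2$, and let $\langle\cdot\rangle$ denote the average over the four values of $u$. At $\bar y=kL+u$, the gradient and Hessian of the $k$th term of (8) with respect to $(a_k,b_k,c_k)$ are

$$
\begin{bmatrix}T\\ auS\\ aS\end{bmatrix},\qquad
\begin{bmatrix}0&uS&S\\ uS&-2au^2ST&a(S-2uST)\\ S&a(S-2uST)&-2aST\end{bmatrix}.
$$

For a term $l\ne k$, they tend to $(\operatorname{sign}(k-l),0,0)^\top$ and to zero, respectively.

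Use coordinates in which the $k$th block of $w$ is $(a\alpha_k,-\beta_k,\nu_k)$. Put $\varepsilon=a^{-2}$ and

$$p_k=T\alpha_k-uS\beta_k+S\nu_k+\sum_l\operatorname{sign}(k-l)\,\alpha_l .$$

In these coordinates $Q^\infty=(a^2/t)\,G_\varepsilon$, where the $k$th block of $G_\varepsilon$ is

$$
\begin{bmatrix}
\varepsilon\,\langle p_k\,(-uS\beta_k+S\nu_k)\rangle\\
-\langle p_k\,(uS\alpha_k+2u^2ST\beta_k+(S-2uST)\nu_k)\rangle\\
\langle p_k\,(S\alpha_k-(S-2uST)\beta_k-2ST\nu_k)\rangle
\end{bmatrix}.\tag{s13}
$$

From $\tanh2=0.96402758\ldots$ and $\tanh3=0.99505475\ldots$, we get, to within $10^{-6}$,

$$
\begin{aligned}
m_1&=\langle uST\rangle=0.082835,& m_2&=\langle u^2S^2\rangle=0.010421,\\
m_3&=2\langle u^2ST^2\rangle=0.350555,& m_4&=2\langle u^3S^2T\rangle=0.041111 .
\end{aligned}
$$

Therefore

$$
m_2(m_3-m_2)>0.00354>0.00341>m_1m_4 .\tag{s14}
$$

Also, $m_5=\langle S^2(4uT-1)\rangle$ satisfies $0<m_5<m_4$, because $uT>1$ and $u^2\ge4$.

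### S4.3. A stable eigenvector

Let $x_0$ be the point with $\alpha=0$, $\beta=\mathbf 1$, and $\nu=0$. Odd functions of $u$ average to zero, so $G_0(x_0)=m_4x_0$. Grouping the coordinates as $(\alpha,\beta,\nu)$, (s13) also gives

$$
\partial G_\varepsilon(x_0)=\begin{bmatrix}
-\varepsilon m_1I&2\varepsilon m_2I&0\\
-(m_3-m_2)I&2m_4I&0\\
*&0&m_5I
\end{bmatrix}.
$$

At $\varepsilon=0$, the matrix $\partial G_0(x_0)-m_4I$ is triangular, with diagonal entries $-m_4$, $m_4$, and $m_5-m_4$. It is therefore invertible. The implicit function theorem provides $x_\varepsilon\to x_0$ with $G_\varepsilon(x_\varepsilon)=m_4x_\varepsilon$.

Let $J_\varepsilon=\partial G_\varepsilon(x_\varepsilon)$. As $\varepsilon\to0$, exactly $2t$ of its eigenvalues tend to the positive numbers $2m_4$ and $m_5$. To locate the others, factor $\varepsilon$ out of the first $t$ rows. Locally uniformly in $\lambda\in\mathbb C$,

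$$
\varepsilon^{-t}\det(J_\varepsilon-\varepsilon\lambda I)\to(2m_4m_5)^t(\lambda_0-\lambda)^t,\qquad
\lambda_0=\frac{m_2(m_3-m_2)}{m_4}-m_1 .
$$

By Hurwitz's theorem, the remaining $t$ eigenvalues are $\varepsilon(\lambda_0+o(1))$, and $\lambda_0>0$ by (s14).

Fix $a$ so large that every eigenvalue has positive real part, and let $v$ be $x_\varepsilon$ expressed in the original coordinates. By Lemma S4.1(ii), $(Q^\infty,v)$ is stable. By Lemma S4.1(i), so is $(Q_{\theta_0},v)$ for all large $L$.

### S4.4. Choice of the true parameter

When $\theta=\theta_*=\theta_0$, the Hessian of $F$ is

$$\mathcal I=\frac2D\sum_j\nabla\log g'(\bar y_j;\theta_0)\,\nabla\log g'(\bar y_j;\theta_0)^\top .$$

As $L\to\infty$, the vector $\nabla\log g'(kL+u;\theta_0)$ becomes supported on block $k$, where it equals

$$\frac{S}{1+aS}\,\big(1,\ a(1-2uT),\ -2aT\big)^\top .$$

The functions $1$, $1-2uT$, and $T$ are linearly independent on $\{\pm2,\pm3\}$. We can thus fix $L$ so large that $\mathcal I\succ0$ and $(Q_{\theta_0},v)$ is stable.

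Set $\theta_*=\theta_0+\delta\,\mathcal I^{-1}v$. The function $F$ is jointly smooth in $(\theta,\theta_*)$, so $\nabla^2F\succeq\mathcal I/2$ whenever both are near $\theta_0$. This gives property 1 for small $\delta>0$.

Since $\nabla F(\theta_*)=0$, we also have $-\nabla F(\theta_0)=\delta(v+O(\delta))$. By Lemma S4.1(i), the pair $(Q_{\theta_0},-\nabla F(\theta_0))$ is stable for small $\delta$. The same lemma then yields a stable velocity near $\theta_0$, which is property 2.

Finally, the $\bar y_j$ depend smoothly on $(\theta_*,f_j)$. Both properties therefore persist under small perturbations of $(\theta_0,\theta_*,(f_j))$. ∎
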